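# Gradient Clipping Beyond a Single Threshold: Optimal Complexity with Low-Rank Outliers in Every Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clipping is motivated by the observation that data outliers disturb only a few singular directions of a gradient matrix. We determine what such outliers cost. In our model every stochastic gradient may contain heavy-tailed noise and a biased outlier of arbitrary size, provided that no fixed direction is hit too often. We propose *spectral trimming*, which combines spectral clipping at all dyadic thresholds. This explicit estimator satisfies a dimension-free error bound simultaneously in every Schatten norm from the nuclear to the Frobenius norm. No estimator satisfies the analogous bound for any larger Schatten index. For smooth non-convex problems in Frobenius geometry, we show that the minimax oracle complexity is

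$$\Theta\left(\frac{L\Delta}{\varepsilon^2}\Big(\frac{\sigma}{\varepsilon}\Big)^{\frac{\alpha}{\alpha-1}}\Big(1+\frac{\log D}{\log(\varepsilon/\varepsilon_*)}\Big)\right),$$

where $D$ is the effective dimension of the outliers and $\varepsilon_*$ is the order of the best attainable accuracy. In particular, the logarithm is necessary. The same upper bound holds in the spectral geometry of Muon, where it is optimal up to that logarithm.

## 1 Introduction

The gradient of a linear layer is a sum of rank-one matrices, one for each input vector. A few bad inputs can therefore make it arbitrarily large while leaving most of its directions intact. Norm clipping cannot use this structure, since it rescales the whole matrix.

Yukhimchuk, Kolar, Takáč and Choudhury [1] measured this effect in GPT-2 and proposed to clamp only the large singular values. Their experiments favor this *spectral clipping* over norm clipping. Their analysis, however, uses only a Frobenius moment of the noise, which does not see rank. It recovers the rate of norm clipping with an additional dimension factor.

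This leaves the question behind their method open. If outliers occupy few directions, how many gradients does optimization need, and which clipping rule attains that number? We answer it when all gradients may be corrupted, with no assumption on the size or the mean of the corruption. Our rule is built entirely from the operator of [1], but uses many thresholds at once.

### 1.1 Background and Related Works

**Heavy tails.** For unbiased noise with a bounded $\alpha$-th moment, finding an $\varepsilon$-stationary point takes order $\varepsilon^{-(3\alpha-2)/(\alpha-1)}$ gradients [2, 3, 4]. Tight bounds in the geometry of Muon [5] were obtained recently [6, 7, 8]. These bounds grow with the magnitude of the noise, so they do not cover our outliers.

**Spectral clipping.** The closest result is due to Jiang, Semenov and Stich [9], from whom we take the idea of bounding the expected projectors onto the outlier's singular subspaces. They consider noise $\ell UV^\top$, where $U,V$ are independent zero-mean orthonormal $r$-frames. They assume that there is no other noise and that $\|\nabla f\|_{\rm op}\le M$. Spectrally clipped SGD then needs

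$$\mathcal O\big(L\Delta\varepsilon^{-2}+r\min\{\sqrt rM,\ell\}^2L\Delta\varepsilon^{-4}\big)\tag{1}$$

gradients. Truncating the spectrum to estimate the mean of heavy-tailed matrices appears earlier in Minsker [10].

**Robust statistics.** Our model contains Huber's contamination model [11] and, for diagonal matrices, cellwise contamination [12]. Trimmed means [13] and robust gradient methods [14, 15] require most samples to be clean. Here no sample need be clean, and there is no basis known to contain clean entries.

### 1.2 Main Contributions

- **Spectral Trimming.** We introduce a matrix analogue of the trimmed mean and prove a deterministic, dimension-free error bound in each Schatten norm $\|\cdot\|_q$ with $1\le q\le2$. This range is exact (Theorem 2.2).
- **Convergence Analysis.** With this estimator, normalized SGD and Muon-type updates keep their outlier-free complexity up to one logarithm (Theorem 3.3).
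- **Matching Lower Bound.** In Frobenius geometry every randomized algorithm must pay that logarithm (Theorem 3.4).
- **Separation from Existing Rules.** Under rank-one outliers, norm clipping and its relatives can need $\Omega(d^2)$ gradients where $\mathcal O(1)$ suffice. Spectral clipping with any one threshold can lose a factor $d^{1/4}$ in accuracy (Section 4).
- **Efficient Implementation.** Truncated SVDs and a quantile threshold suffice for the Frobenius guarantee (Section 5).

## 2 Gradient Clipping beyond a Single Threshold

We first describe the outliers, then define the estimator and bound its error. Finally, we relate it to the classical trimmed mean.

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$ and set $d=\min\{m,n\}$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_q$ is their $\ell_q$ norm. For $q=1,2,\infty$ we also write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. All projectors are orthogonal, $P^\perp=I-P$, and $E_{ij}=e_ie_j^\top$.

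### 2.1 Low-Rank Outliers of Gradient Matrices

Each oracle call at $X$ returns a fresh sample

$$G=\nabla f(X)+N+Z$$

from a distribution that may depend on $X$. Here $N$ is ordinary noise, specified in Section 3, and $Z$ is the outlier. The two may be arbitrarily dependent.

> **Assumption 2.1.** Let $P$ and $Q$ be the projectors onto the column and row spaces of $Z$. There are $\rho\in(0,1]$ and an integer $D\ge1$ such that, at every $X$,
> $$\mathbb E[P]\preceq\rho I,\qquad\mathbb E[Q]\preceq\rho I,\qquad\mathbb E[\operatorname{rank}Z]\le\rho D.$$

The first two conditions imply the third with $D=d$. Nothing is assumed about the size of the nonzero singular values of $Z$, and $Z$ need not have a mean.

Corrupting a gradient arbitrarily with probability $\rho$ satisfies the assumption. So does adding to *every* gradient a rank-$r$ outlier whose two singular subspaces are each uniformly distributed, with $\rho=r/d$. For example, $Z=\ell uu^\top$ with $u$ uniform on the sphere is allowed, although its mean $\ell I/d$ is arbitrarily large.

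A condition on both sides is needed. For $m=1$, a Gaussian row of arbitrarily large variance has $\mathbb E[Q]=I/n$ and hides the gradient.

### 2.2 Spectral Trimming of Gradient Matrices

For $G=\sum_js_ju_jv_j^\top$, the spectral clipping operator of [1] and its complement are

$$\mathcal C_\tau(G)=\sum_j\min\{s_j,\tau\}u_jv_j^\top,\qquad\mathcal S_\tau(G)=G-\mathcal C_\tau(G).$$

Given $G_1,\dots,G_B$, write $\hat{\mathbb E}$ for the average over the batch. We cut each gradient into dyadic slices, average each slice, and shrink the averages:

$$M_t=\hat{\mathbb E}\big[\mathcal C_{2t}(G)-\mathcal C_t(G)\big],\qquad\mathcal T_\gamma(G_1,\dots,G_B)=\sum_{t\in2^{\mathbb Z}}\mathcal S_{5\gamma t}(M_t).\tag{2}$$

We call this *spectral trimming*. Its only parameter is the dimensionless level $\gamma$, and $\gamma=0$ gives the batch mean. Section 5.1 reduces the sum to finitely many SVDs.

We measure the size of a batch $A_1,\dots,A_B$ by

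$$v_q(A)=\max\Big\{\big\|(\hat{\mathbb E}A^\top A)^{1/2}\big\|_q,\ \big\|(\hat{\mathbb E}AA^\top)^{1/2}\big\|_q\Big\}.$$

The two terms are the Schatten norms of the matrices $A_i/\sqrt B$ stacked vertically and horizontally, as in the noncommutative Khintchine inequality [16]. Thus $v_q$ is a norm, and $v_2(A)^2=\hat{\mathbb E}\|A\|_F^2$.

> **Theorem 2.2.** Let $\gamma\in(0,1]$ and $G_i=A_i+Z_i$, where $Z_i=P_iZ_iQ_i$ for projectors satisfying $\hat{\mathbb E}P\preceq\gamma I$ and $\hat{\mathbb E}Q\preceq\gamma I$.
>
> (a) For every $q\in[1,2]$,
> $$\big\|\mathcal T_\gamma(G_1,\dots,G_B)-\hat{\mathbb E}A\big\|_q\le c_q\sqrt\gamma\,v_q(A),$$
> where $c_2=12$ and $c_q=2304/(2-q)$ for $q<2$.
>
> (b) For every $q\in(2,\infty]$, every $\gamma$ and every estimator, there is such a batch on which the $\|\cdot\|_q$ error is at least $v_q(A)/2>0$.

Part (a) is deterministic, so the outliers may be chosen after seeing all the $A_i$. The estimator does not depend on $q$.

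The difficulty is that an outlier can rotate every singular vector of $G_i$. We avoid tracking these rotations. Within slice $t$, the corrupted blocks average to a matrix of operator norm at most $\gamma t$, which is below the shrinkage level. The other blocks are controlled through the exact identities $P^\perp G=P^\perp A$ and $GQ^\perp=AQ^\perp$. We bound the error of each slice in both operator and nuclear norm, which lets us sum infinitely many slices without loss. The proof is in Appendix B.1.

### 2.3 The Trimmed Mean as a Special Case

Let $m=n=1$, let every $G_i$ be a power of two, and let $5\gamma B\le B$ be an integer. Then $M_t=t\pi_t$, where $\pi_t$ is the fraction of samples exceeding $t$. Hence $\mathcal T_\gamma=\sum_tt(\pi_t-5\gamma)_+$. This is the batch mean after its $5\gamma B$ largest entries are replaced by zero. For matrices, (2) performs this trimming in all directions without identifying which samples or directions are corrupted.

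## 3 Convergence Guarantees

Fix $q\in[1,2]$. Define $q^*$ and $\nu$ by $1/q+1/q^*=1$ and $1/\nu=1/q-1/2$. The case $q=2$ is the geometry of [1], and $q=1$ is that of Muon.

> **Assumption 3.1.** The function $f$ is continuously differentiable, $f(X_0)-\inf f\le\Delta$, and for all $X,Y$,
> $$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_{q^*}^2.$$

> **Assumption 3.2.** There are $\alpha\in(1,2]$ and $\sigma\ge0$ such that, at every $X$, we have $\mathbb E[N]=0$ and $\mathbb E\|N\|_\Lambda^\alpha\le\sigma^\alpha$. Here
> $$\|N\|_\Lambda^2=\tfrac12\|\Lambda_1^{-1}N\|_F^2+\tfrac12\|N\Lambda_2^{-1}\|_F^2$$
> for some $\Lambda_1,\Lambda_2\succ0$ with $\|\Lambda_i\|_\nu\le1$. These matrices may depend on $X$ and are unknown to the algorithm.

For $q=2$ the best choice is $\Lambda_i=I$, which gives exactly the moment assumption of [1]. For $q=1$, this is a two-sided form of the matrix noise conditions in [17, 18]. In particular, if $\mathbb E[NN^\top]\preceq V_1^2$ and $\mathbb E[N^\top N]\preceq V_2^2$ with $V_i\succ0$, then $\Lambda_i=(V_i/\operatorname{tr}V_i)^{1/2}$ gives $\alpha=2$ and $\sigma=\max_i\operatorname{tr}V_i$.

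At iteration $k$ we draw $B$ gradients at $X_k$ and update

$$\hat G_k=\mathcal T_\gamma(G_{k,1},\dots,G_{k,B}),\qquad U_k\in\arg\max_{\|U\|_{q^*}\le1}\langle\hat G_k,U\rangle,\qquad X_{k+1}=X_k-\eta U_k.\tag{3}$$

For $q=2$ this is a normalized gradient step. For $q=1$, $U_k$ is a polar factor of $\hat G_k$, as in Muon without momentum.

> **Theorem 3.3.** Suppose Assumptions 2.1, 3.1 and 3.2 hold. For $\varepsilon>0$ let
> $$\gamma=\min\Big\{\frac1{(8c_q)^2},\Big(\frac{\varepsilon}{24c_q\sigma}\Big)^{\frac\alpha{\alpha-1}}\Big\},$$
> and suppose $\rho\le\gamma/30$. Run (3) with
> $$\eta=\frac\varepsilon{4L},\qquad K=\Big\lceil\frac{32L\Delta}{\varepsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac4\gamma\Big(1+\frac{\log D}{\log(\gamma/\rho)}\Big)\Big\rceil.$$
> Then $\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_k)\|_q\le\varepsilon$.

The number of gradients $KB$ does not depend on the size of the outliers. The dimension enters only through $\log D$. The proof is in Appendix B.2.

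The setting of [9] is the special case $q=2$, $\sigma=0$ and $\rho r\le1/25$, in which we may take $D\le\rho^{-2}$. Once $\rho$ is below an absolute constant, Theorem 3.3 improves (1) to the deterministic rate $\mathcal O(L\Delta/\varepsilon^2)$. It needs neither bounded gradients nor independent or centered frames.

We now turn to lower bounds. Write

$$\varepsilon_*=\sigma\rho^{1-1/\alpha},\qquad\mathsf N_0=\frac{L\Delta}{\varepsilon^2}\Big(\frac\sigma\varepsilon\Big)^{\frac\alpha{\alpha-1}}.$$

Let $\mathsf N_q(\varepsilon)$ be the smallest number of oracle calls with which some randomized algorithm guarantees $\mathbb E\|\nabla f(\hat X)\|_q\le\varepsilon$ on every instance, of any matrix size, that satisfies the three assumptions.

> **Theorem 3.4.** There are an absolute constant $c>0$ and a constant $b_\alpha>0$, depending only on $\alpha$, such that the following hold for $\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$.
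>
> (a) If $\varepsilon\ge2\varepsilon_*$, then $\mathsf N_2(\varepsilon)\ge b_\alpha\mathsf N_0\big(1+\frac{\log D}{\log(\varepsilon/\varepsilon_*)}\big)$.
>
> (b) For every $q\in[1,2]$, $\mathsf N_q(\varepsilon)\ge b_\alpha\mathsf N_0$.
>
> (c) If $\varepsilon<\varepsilon_*/2$, then $\mathsf N_q(\varepsilon)=\infty$.

The new statement is (a). Part (b) is the known heavy-tailed rate [2, 4] in our setting, and (c) is the classical two-point argument for Huber's model.

The proof (Appendix B.3) follows the probabilistic zero-chain principle of [19, 20], in which each useful direction is revealed only rarely. We use the outliers to reveal decoy directions at the same time. We also replace the usual hard function by one on which a query can test only one candidate direction. Its dimension is at most $D^2$ when $D$ is large, so a factor $\log d$ is needed in general.

> **Corollary 3.5.** Let $(24c_q)^2\varepsilon_*\le\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$. Up to constants depending only on $\alpha$ and $q$,
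> $$\mathsf N_0\ \lesssim\ \mathsf N_q(\varepsilon)\ \lesssim\ \mathsf N_0\Big(1+\frac{\log D}{\log(\varepsilon/\varepsilon_*)}\Big).$$
> For $q=2$, the right-hand side is the exact order of $\mathsf N_2(\varepsilon)$.

*Proof.* We may assume $c\le1$. Since $\alpha/(\alpha-1)\ge2$, the second term defines $\gamma$, and

$$\gamma/\rho=\big(\varepsilon/(24c_q\varepsilon_*)\big)^{\alpha/(\alpha-1)}\ge\varepsilon/\varepsilon_*\ge30.$$

Apply Theorem 3.3 to a uniformly chosen iterate, and then Theorem 3.4. ∎

## 4 Comparison with Other Clipping Strategies

In this section $q=2$. Both propositions are proved in Appendix B.4.

**Vector Norm Clipping.** Call an algorithm a *span method* if it starts at $0$ and its output lies in the linear span of the gradients it has received. This includes norm clipping with any threshold rule, normalized SGD, momentum, and geometric-median aggregation.

> **Proposition 4.1.** For every $d\ge2$ there is an unbiased oracle for $f(X)=\frac12\|X-E_{11}\|_F^2$ on $\mathbb R^{d\times d}$, with $\sigma=0$, rank-one outliers and $\rho=1/d$, on which every span method making at most $d^2/2$ calls has $\mathbb E\|\nabla f(\hat X)\|_F>1/3$.

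For large $d$, Theorem 3.3 reaches accuracy $1/3$ on this problem with $\mathcal O(1)$ calls. Using the matrix structure thus saves a factor proportional to the number of parameters.

**Spectral Clipping with One Threshold.** A small threshold biases the ordinary noise, while a large one admits outliers in many directions. No choice avoids both effects.

> **Proposition 4.2.** Let $\sigma>0$ and $\rho\sqrt D\le1/4$. There is an oracle for $f(X)=\frac12\|X\|_F^2$ on $\mathbb R^{(D+1)\times(D+1)}$, satisfying Assumptions 2.1 and 3.2, with the following property. For every $\tau>0$, every diagonal $X_0$, and all positive step sizes with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$, the iterates $X_{k+1}=X_k-\eta_k\mathcal C_\tau(G_k)$ satisfy
> $$\lim_{k\to\infty}\|\nabla f(X_k)\|_F\ge\tfrac16D^{\frac{\alpha-1}{2\alpha}}\varepsilon_*\quad\text{almost surely.}$$

For $\alpha=2$ and $\rho=1/D$, the outliers can be taken to have rank one. One threshold then stalls at order $\sigma d^{-1/4}$, whereas spectral trimming reaches order $\sigma d^{-1/2}$.

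## 5 Implementation of Spectral Trimming

### 5.1 Finitely Many Slices

If no singular value of the batch lies in $(t,4t)$, then $M_{2t}=2M_t$, and the corresponding terms of (2) also differ by a factor of two. Each run of such terms is a geometric sum that needs one SVD. Each singular value ends at most two runs. After decomposing the $G_i$, we therefore need at most $2Bd+1$ further SVDs, however large the outliers are. This number is also $\mathcal O(1+\log(s_{\max}/s_{\min}))$, where $s_{\max}$ and $s_{\min}$ are the extreme nonzero singular values of the batch.

### 5.2 Truncated SVD with a Quantile Threshold

Two practical devices of [1], truncated SVDs and quantile thresholds, have counterparts here with a guarantee. Let $\gamma<1/2$, and let $\theta$ be the $(\lfloor2\gamma Bd\rfloor+1)$-th largest of the $Bd$ singular values of the batch. If $\theta=0$, use (2). Otherwise take the power of two $\tau\in[\theta,2\theta)$ and use

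$$\hat{\mathbb E}[\mathcal C_\tau(G)]+\sum_{t\ge\tau}\mathcal S_{5\gamma t}(M_t).\tag{4}$$

This needs only the singular triplets above $\theta$, which are at most a fraction $2\gamma$ of the total.

> **Proposition 5.1.** The estimator (4) satisfies Theorem 2.2(a) for $q=2$ with constant $22$.

*Proof.* Let $a=v_2(A)$. The outliers have total rank at most $\gamma Bd$. By Weyl's inequality, at most $\gamma Bd+Ba^2/x^2$ singular values of the batch exceed any $x>0$. Hence $\theta\le a/\sqrt{\gamma d}$. The difference between (4) and (2) is $\sum_{t<\tau}\mathcal C_{5\gamma t}(M_t)$, whose Frobenius norm is at most $5\gamma\tau\sqrt d\le10\sqrt\gamma\,a$. ∎

### 5.3 Layer-wise Trimming

Arrange the layers of a network in a block-diagonal matrix. If layer $l$ satisfies Assumption 2.1 with parameters $(\rho,D_l)$, the whole matrix satisfies it with $(\rho,\sum_lD_l)$. Formula (2) acts on each block separately. A single level $\gamma$ therefore serves layers of very different scales.

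**Limitations.** Our results are theoretical, and the constants are large and not optimized. The method needs the $B$ gradients of a batch separately, although each may itself be a micro-batch average. We do not know whether the logarithm is necessary for $q<2$.

# Supplementary Material

## A Technical Lemmas

We use Hölder's inequality for Schatten norms and Weyl's inequality $s_{i+j-1}(X+Y)\le s_i(X)+s_j(Y)$. In particular, $s_{k+j}(R)\le s_j(R-H)$ whenever $\operatorname{rank}H\le k$. All sums over $t$ run over $2^{\mathbb Z}$.

> **Lemma A.1.** If $\hat{\mathbb E}P\preceq\gamma I$, then for any matrices $V_i$,
> $$\|\hat{\mathbb E}PV\|_F^2\le\gamma\,\hat{\mathbb E}\|V\|_F^2,\qquad\|\hat{\mathbb E}PV\|_{\rm op}^2\le\gamma\,\|\hat{\mathbb E}V^\top V\|_{\rm op}.$$

*Proof.* Apply Cauchy–Schwarz to $\hat{\mathbb E}\langle PT,V\rangle$ with $\|T\|_F=1$, and to $\hat{\mathbb E}\langle Px,Vy\rangle$ with unit vectors $x,y$. ∎

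> **Lemma A.2.** Let $\|M-R\|_{\rm op}\le x$ and $E=\mathcal S_x(M)-R$. Then $s_j(\mathcal S_x(M))\le s_j(R)$ for all $j$, and $\|E\|_{\rm op}\le2x$. For every $H$ of rank at most $k$,
> $$\|E\|_*\le4xk+2\|R-H\|_*.$$

*Proof.* The first claim follows from $s_j(M)\le s_j(R)+x$, and the second from $E=(M-R)-\mathcal C_x(M)$. By the first claim, both $R$ and $\mathcal S_x(M)$ are within nuclear distance $\|R-H\|_*$ of a matrix of rank at most $k$. Hence $\sum_{j>2k}s_j(E)\le2\|R-H\|_*$. The first $2k$ singular values of $E$ are each at most $2x$. ∎

The next lemma is a standard argument from real interpolation [21].

> **Lemma A.3.** Suppose $\|E_t\|_{\rm op}\le bt$ for all $t\in2^{\mathbb Z}$, and $E_t=0$ for large $t$. For $q\in[1,2]$,
> $$\Big\|\sum_tE_t\Big\|_q^q\le4\sum_t(bt)^{q-1}\|E_t\|_*.$$

*Proof.* For $q=1$ use the triangle inequality. Let $q>1$ and $E=\sum_tE_t$. The terms with $2bt\le x$ sum to a matrix of operator norm at most $x$. Lemma A.2 therefore gives $\|\mathcal S_x(E)\|_*\le\sum_{t:2bt>x}\|E_t\|_*$, and

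$$\|E\|_q^q=q(q-1)\int_0^\infty x^{q-2}\|\mathcal S_x(E)\|_*\,dx\le q\sum_t(2bt)^{q-1}\|E_t\|_*.\qquad∎$$

> **Lemma A.4.** Let $P_1,\dots,P_B$ be i.i.d. projectors with $\mathbb EP\preceq\rho I$ and $\operatorname{tr}\mathbb EP\le\rho D$. If $\gamma\ge30\rho$, then
> $$\Pr\big[\|\hat{\mathbb E}P\|_{\rm op}>\gamma/2\big]\le D(\rho/\gamma)^{B\gamma/4}.$$

*Proof.* We follow the intrinsic-dimension Chernoff argument of [22]. Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum Y_i)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{Y_i})$ [22, Lemma 3.5.1].

Let $e^\theta=\gamma/(2\rho)$ and $h=B\gamma/2$, and let $\mu_j\in[0,\rho]$ be the eigenvalues of $\mathbb EP$. Since $e^{\theta P}=I+(e^\theta-1)P$, convexity gives

$$\mathbb E\operatorname{tr}\big(e^{\theta\sum P_i}-I\big)\le\sum_j\big(e^{Be^\theta\mu_j}-1\big)\le D(e^h-1).$$

By Markov's inequality, the probability is at most $D(e^h-1)/(e^{\theta h}-1)\le D(2e\rho/\gamma)^h$. Finally, $2e\rho/\gamma\le\sqrt{\rho/\gamma}$ because $4e^2<30$. ∎

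## B Convergence Analysis

### B.1 Proof of Theorem 2.2

We drop the sample index. Let $G=\sum_js_ju_jv_j^\top$ be a compact SVD, and let $h_t(s)=\min\{(s-t)_+,t\}$ be the length of $[t,2t]\cap[0,s]$. Then

$$\sum_th_t(s)=s,\qquad\sum_tt\,h_t(s)\le\int_0^sx\,dx=\frac{s^2}2.\tag{5}$$

The slice of $G$ at level $t$ is

$$\Psi_t=\sum_jh_t(s_j)u_jv_j^\top=\Phi_tG,\qquad\text{where }\Phi_t=\sum_j\frac{h_t(s_j)}{s_j}u_ju_j^\top.$$

We have $\|\Psi_t\|_{\rm op}\le t$, and the sum of $\Phi_t$ over any set of levels is a contraction. Split $M_t=\hat{\mathbb E}\Psi_t$ into four blocks:

$$M_t^{11}=\hat{\mathbb E}P\Psi_tQ,\quad M_t^{10}=\hat{\mathbb E}P\Psi_tQ^\perp,\quad M_t^{01}=\hat{\mathbb E}P^\perp\Psi_tQ,\quad M_t^{00}=\hat{\mathbb E}P^\perp\Psi_tQ^\perp.$$

Lemma A.1 and $Z=PZQ$ give

$$\|M_t^{11}\|_{\rm op}\le\gamma t,\qquad P^\perp G=P^\perp A,\qquad GQ^\perp=AQ^\perp.\tag{6}$$

The hypotheses are invariant under transposition, so each bound for $M^{10}_t$ has a counterpart for $M^{01}_t$.

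**Case 1: $q=2$.** Let $a=v_2(A)$. By (6),

$$\hat{\mathbb E}\sum_js_j^2\|P^\perp u_j\|^2\le a^2,\qquad\hat{\mathbb E}\sum_js_j^2\|Q^\perp v_j\|^2\le a^2.\tag{7}$$

Define

$$R_t=M_t^{00}+\mathcal S_{\gamma t}(M_t^{10})+\mathcal S_{\gamma t}(M_t^{01}),$$

so that $\|M_t-R_t\|_{\rm op}\le3\gamma t$. We compare $\sum_tR_t$ first with the estimator and then with $\hat{\mathbb E}A$.

By (5), (7) and Cauchy–Schwarz,

$$\sum_tt\|M_t^{00}\|_*\le\hat{\mathbb E}\sum_j\frac{s_j^2}2\|P^\perp u_j\|\|Q^\perp v_j\|\le\frac{a^2}2.$$

Since $(s-x)_+\le s^2/(4x)$ and $h_t\le t$, Lemma A.1 gives

$$\|\mathcal S_{\gamma t}(M_t^{10})\|_*\le\frac{\|M_t^{10}\|_F^2}{4\gamma t}\le\frac14\hat{\mathbb E}\sum_jh_t(s_j)\|Q^\perp v_j\|^2.$$

Multiplying by $t$ and summing gives at most $a^2/8$. Thus $\sum_tt\|R_t\|_*\le\frac34a^2$. Lemma A.2 with $H=0$ and Lemma A.3 with $b=10\gamma$ now yield

$$\Big\|\mathcal T_\gamma-\sum_tR_t\Big\|_F^2\le4\cdot10\gamma\cdot2\cdot\tfrac34a^2=60\gamma a^2.\tag{8}$$

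Next, $\sum_tM_t^{00}=\hat{\mathbb E}A-\hat{\mathbb E}PA-\hat{\mathbb E}P^\perp AQ$. By Lemma A.1, this is within $2\sqrt\gamma\,a$ of $\hat{\mathbb E}A$.

For the cross terms, write $\mathcal S_{\gamma t}(M_t^{10})=M_t^{10}Y_t$, where $Y_t$ is a contraction that does not depend on the sample index. Then

$$\sum_t\mathcal S_{\gamma t}(M_t^{10})=\hat{\mathbb E}\Big[P\sum_ju_jy_j^\top\Big],\qquad y_j=\sum_th_t(s_j)Y_t^\top Q^\perp v_j.$$

By (5), $\|y_j\|\le s_j\|Q^\perp v_j\|$. The $u_j$ are orthonormal, so (7) and Lemma A.1 bound the Frobenius norm of this sum by $\sqrt\gamma\,a$. The same holds for the other cross term.

Therefore $\|\sum_tR_t-\hat{\mathbb E}A\|_F\le4\sqrt\gamma\,a$. Together with (8), this proves the claim, because $4+\sqrt{60}<12$.

**Case 2: $1\le q<2$.** Let $\Sigma=(\hat{\mathbb E}A^\top A)^{1/2}$ and $W=AQ$, and define

$$\kappa_t=\sum_j\min\Big\{\gamma t,\frac{s_j(\Sigma)^2}t\Big\}+\hat{\mathbb E}\sum_j\min\Big\{t,\frac{s_j(W)^2}t\Big\}.$$

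A prime denotes the corresponding object for the transposed batch, transposed back if it is a matrix. We will show that $\mathcal T_\gamma-\hat{\mathbb E}A=\sum_tE_t$, where $E_t=0$ for large $t$ and

$$\|E_t\|_{\rm op}\le15\gamma t,\qquad\|E_t\|_*\le36(\kappa_t+\kappa_t').\tag{9}$$

*Step 1: removing the small part of the cross terms.* Let $\Pi_t$ be the spectral projector of $\Sigma$ for eigenvalues above $\sqrt\gamma\,t$. Split $W=W^{\le t}+W^{>t}$ according to its singular values. Set

$$J_t=\hat{\mathbb E}\big[P\Phi_t(A\Pi_t^\perp-W^{\le t})\big],\qquad R_t=M_t-M_t^{11}-J_t-J_t'.$$

Both $V=A\Pi_t^\perp$ and $V=W^{\le t}=W^{\le t}Q$ satisfy $\hat{\mathbb E}V^\top V\preceq\gamma t^2I$. Hence $\|J_t\|_{\rm op}\le2\gamma t$ by Lemma A.1, and $\|M_t-R_t\|_{\rm op}\le5\gamma t$.

Since $G-PGQ=A-PW$, we have

$$\mathcal T_\gamma-\hat{\mathbb E}A=\sum_t\big(\mathcal S_{5\gamma t}(M_t)-R_t\big)-\sum_tJ_t-\sum_tJ_t'-\hat{\mathbb E}PW.\tag{10}$$

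*Step 2: $R_t$ is close to a matrix of low rank.* Fix $t$, and let $F=(A-W^{\le t})\Pi_t^\perp$, $H=W^{>t}\Pi_t^\perp$ and $k=\operatorname{rank}W^{>t}$. Then

$$GQ^\perp\Pi_t^\perp=F-H,\qquad\operatorname{rank}H\le k.$$

The definition of $\kappa_t$ gives

$$\hat{\mathbb E}\|F\|_F^2\le2t\kappa_t,\qquad t\,\hat{\mathbb E}k\le\kappa_t,\qquad\gamma t\operatorname{rank}\Pi_t\le\kappa_t.\tag{11}$$

For the cross term, (6) gives $M_t^{10}=\hat{\mathbb E}P\Phi_t(A-W)$, so $(M_t^{10}-J_t)\Pi_t^\perp=-\hat{\mathbb E}P\Phi_tH$. The matrix $\Phi_tH=\Phi_tF-\Psi_tQ^\perp\Pi_t^\perp$ has rank at most $k$. The sum of the $k$ largest singular values is subadditive, so

$$\|\Phi_tH\|_*\le\sqrt k\,\|F\|_F+kt\le\tfrac32kt+\frac{\|F\|_F^2}{2t}.$$

By (11), $\|(M_t^{10}-J_t)\Pi_t^\perp\|_*\le\frac52\kappa_t$.

For the block $M_t^{00}$, let $Y$ be the matrix whose rows, indexed by the $j$ with $s_j>t$, are

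$$v_j^\top Q^\perp\Pi_t^\perp=s_j^{-1}u_j^\top(F-H).$$

The left side shows that $Y$ is a contraction. The right side shows that it is within Frobenius distance $\|F\|_F/t$ of a matrix of rank at most $k$. Thus $\|Y\|_F^2\le k+\|F\|_F^2/t^2$, and $t\,\hat{\mathbb E}\|Y\|_F^2\le3\kappa_t$. It follows that

$$\|\Pi_t'^\perp M_t^{00}\Pi_t^\perp\|_*\le t\,\hat{\mathbb E}\sum_{j:s_j>t}\|\Pi_t'^\perp P^\perp u_j\|\,\|\Pi_t^\perp Q^\perp v_j\|\le\tfrac32(\kappa_t+\kappa_t').$$

Altogether, $\|\Pi_t'^\perp R_t\Pi_t^\perp\|_*\le4(\kappa_t+\kappa_t')$. The remainder $R_t-\Pi_t'^\perp R_t\Pi_t^\perp$ has rank at most $\operatorname{rank}\Pi_t+\operatorname{rank}\Pi_t'$. By Lemma A.2 and (11), the term $\mathcal S_{5\gamma t}(M_t)-R_t$ has operator norm at most $10\gamma t$ and nuclear norm at most $28(\kappa_t+\kappa_t')$.

*Step 3: regrouping the other terms of (10).* Let $\Theta_t=\Pi_{t/2}-\Pi_t$ and $W_t=W^{\le t}-W^{\le t/2}$. Each $A_i$ vanishes on the kernel of $\Sigma$, so

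$$A\Pi_t^\perp-W^{\le t}=\sum_{t'\le t}(A\Theta_{t'}-W_{t'}).$$

Exchanging the order of summation, with $\Phi_{\ge t}=\sum_{t'\ge t}\Phi_{t'}$, gives

$$\sum_tJ_t=\sum_t\hat{\mathbb E}\big[P\Phi_{\ge t}(A\Theta_t-W_t)\big],\qquad\hat{\mathbb E}PW=\sum_t\hat{\mathbb E}PW_t.$$

As in Step 1, the summands on the right have operator norms at most $2\gamma t$ and $\gamma t$, respectively. Each has nuclear norm at most

$$\gamma t\operatorname{rank}\Theta_t+t\,\hat{\mathbb E}\operatorname{rank}W_t\le4\kappa_t.$$

The sum $\sum_tJ'_t$ is treated in the same way. Adding the contributions to (10) proves (9).

*Step 4: summing over levels.* Splitting the sum at $t=x$ shows that

$$\sum_tt^{q-1}\min\{t,x^2/t\}\le\frac{4x^q}{2-q}.$$

Consequently,

$$\sum_t(\gamma t)^{q-1}\kappa_t\le\frac4{2-q}\Big(\gamma^{q/2}\operatorname{tr}\Sigma^q+\gamma^{q-1}\hat{\mathbb E}\|AQ\|_q^q\Big).\tag{12}$$

Let $\Xi=\Sigma^{1-q/2}$, with pseudoinverse $\Xi^+$, and recall that $\nu=2q/(2-q)\ge2$. Then $\|AQ\|_q\le\|A\Xi^+\|_F\|\Xi Q\|_\nu$ and $\hat{\mathbb E}\|A\Xi^+\|_F^2=\operatorname{tr}\Sigma^q$. Jensen's inequality in an eigenbasis of $Q\Xi^2Q$ on the range of $Q$ gives

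$$\|\Xi Q\|_\nu^\nu\le\operatorname{tr}(Q\Xi^\nu)=\operatorname{tr}(Q\Sigma^q),$$

whose average is at most $\gamma\operatorname{tr}\Sigma^q$. Since $q/2+q/\nu=1$, Hölder's inequality gives $\hat{\mathbb E}\|AQ\|_q^q\le\gamma^{1-q/2}\operatorname{tr}\Sigma^q$.

So (12) is at most $\frac8{2-q}(\sqrt\gamma\,v_q(A))^q$, and the same holds for $\kappa_t'$. By (9) and Lemma A.3,

$$\|\mathcal T_\gamma-\hat{\mathbb E}A\|_q^q\le15^{q-1}\frac{2304}{2-q}\big(\sqrt\gamma\,v_q(A)\big)^q\le\big(c_q\sqrt\gamma\,v_q(A)\big)^q.$$

This proves (a).

**Case 3: $q>2$.** Index coordinates by $0,\dots,B$, and let $\beta^2=\gamma/2$ and $B\ge2/\gamma$. For $i=1,\dots,B$ and either sign, set

$$A_i^\pm=\pm(E_{ii}+\beta^2E_{00}),\qquad Z_i^\pm=\mp(e_i\pm\beta e_0)(e_i\pm\beta e_0)^\top.$$

Both signs give the same data $G_i=-\beta(E_{i0}+E_{0i})$. The projector onto the range of $Z_i^\pm$ is at most $2E_{ii}+2\beta^2E_{00}$, so its average is at most $\gamma I$.

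The two means are at distance at least $2\beta^2$, so any estimate is at distance at least $\beta^2$ from one of them. On the other hand, $v_q(A^\pm)\le B^{1/q-1/2}+\beta^2\le2\beta^2$ for large $B$. This proves (b). ∎

### B.2 Proof of Theorem 3.3

Condition on $X_k$ and write $g=\nabla f(X_k)$. Let $\mathcal E$ be the event that $\hat{\mathbb E}P\preceq\frac\gamma2I$ and $\hat{\mathbb E}Q\preceq\frac\gamma2I$. Lemma A.4 and the choice of $B$ give $\Pr[\mathcal E^c]\le2\rho/\gamma\le1/15$.

We treat the largest noise samples as additional outliers. Let $\hat\sigma^\alpha=\hat{\mathbb E}\|N\|_\Lambda^\alpha$ and $b=\hat\sigma(2/\gamma)^{1/\alpha}$. At most a fraction $\gamma/2$ of the samples have $\|N_i\|_\Lambda>b$. For these, replace $P_i$ and $Q_i$ by identity matrices. On $\mathcal E$, Theorem 2.2 then applies with

$$A_i=g+\tilde N_i,\qquad\tilde N_i=N_i\mathbf 1\{\|N_i\|_\Lambda\le b\}.$$

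Hölder's inequality gives $\|\cdot\|_q\le\|\cdot\|_\Lambda$. Applied to the stacked matrices, it also gives

$$v_q(\tilde N)^2\le2\hat{\mathbb E}\|\tilde N\|_\Lambda^2\le2b^{2-\alpha}\hat\sigma^\alpha.$$

Therefore

$$\sqrt\gamma\,v_q(A)\le\sqrt\gamma\|g\|_q+2\hat\sigma\gamma^{1-1/\alpha},\qquad\|\hat{\mathbb E}A-g\|_q\le\|\hat{\mathbb E}N\|_\Lambda+\hat\sigma\gamma^{1-1/\alpha}.$$

Since $c_q\sqrt\gamma\le1/8$, on $\mathcal E$ we have

$$\|\hat G_k-g\|_q\le\tfrac18\|g\|_q+\xi,\qquad\xi=\|\hat{\mathbb E}N\|_\Lambda+(2c_q+1)\hat\sigma\gamma^{1-1/\alpha}.$$

To bound $\mathbb E\xi$, split each $N_i$ according to whether $\|N_i\|_\Lambda\le\sigma B^{1/\alpha}$, and center both parts. As $\|\cdot\|_\Lambda$ is a Hilbert norm, the small parts contribute at most $\sigma B^{1/\alpha-1}$ to $\mathbb E\|\hat{\mathbb E}N\|_\Lambda$ through their variance. The large parts contribute at most $2\sigma B^{1/\alpha-1}$ through their first moment. Using $B\ge1/\gamma$ and $\mathbb E\hat\sigma\le\sigma$, we get

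$$\mathbb E\xi\le(2c_q+4)\sigma\gamma^{1-1/\alpha}\le3c_q\sigma\gamma^{1-1/\alpha}\le\varepsilon/8.$$

The inner product $\langle g,U_k\rangle$ is always at least $-\|g\|_q$. It is also at least $\|g\|_q-2\|\hat G_k-g\|_q$. Hence

$$\mathbb E[\langle g,U_k\rangle\mid X_k]\ge\Big(\frac{14}{15}\cdot\frac34-\frac1{15}\Big)\|g\|_q-2\mathbb E\xi\ge\frac12\|g\|_q-\frac\varepsilon4.$$

Assumption 3.1 gives $f(X_{k+1})\le f(X_k)-\eta\langle g,U_k\rangle+L\eta^2/2$. Taking expectations and summing over $k$,

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(X_k)\|_q\le\frac{2\Delta}{\eta K}+L\eta+\frac\varepsilon2\le\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 3.4

We construct a vector problem, with Euclidean norm $\|\cdot\|$, and then embed it in matrices.

**Step 1: the function.** Fix smooth functions on $[0,\infty)$ with the following properties.

- $\psi$ is nonincreasing, equals $1$ on $[0,\frac14]$, and equals $0$ on $[\frac12,\infty)$.
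- $\varphi'\in[-1,0]$, with $\varphi'=0$ on $[0,\frac15]$, $\varphi'=-1$ on $[\frac14,4]$, and $\varphi=0$ on $[5,\infty)$. Thus $0\le\varphi\le5$.
- $\omega$ is nondecreasing, equals $0$ on $[0,2]$, and has $\omega'=1$ on $[3,\infty)$.

The variable is $z=(x_1,y_1,\dots,x_T,y_T)$, with $x_j\in\mathbb R^D$ and $y_j\in\mathbb R^M$. Draw independent uniform indices $a_j\in\{1,\dots,D\}$ and $b_j\in\{1,\dots,M\}$. Put $r_j=\|x_j-e_{a_j}\|$, $\delta_j=\|y_j-e_{b_j}\|$ and $\delta_0=0$. Define

$$H_j=-\psi(\delta_{j-1})\big[\varphi(r_j)+\psi(r_j)\varphi(\delta_j)\big],$$

$$\Omega=\sum_j\big(\omega(\|x_j\|)+\omega(\|y_j\|)\big),\qquad F=\Omega+\sum_{j=1}^TH_j.$$

Each profile is constant near $0$ and has bounded first and second derivatives. Each block enters at most two of the $H_j$. Hence $\|\nabla H_j\|$ is bounded by an absolute constant, and $\nabla F$ is $\ell$-Lipschitz for an absolute constant $\ell$. Moreover, $F(0)-\inf F\le10T$.

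We claim that

$$\delta_T>\tfrac14\quad\Longrightarrow\quad\|\nabla F(z)\|\ge\tfrac12.\tag{13}$$

Take the first block $x$ in the order $x_1,y_1,x_2,\dots$ whose distance from its target basis vector $e$ exceeds $\frac14$. Differentiate in the unit direction $(x-e)/\|x-e\|$. Every $H_j$ contributes a nonnegative amount, because it is nondecreasing in each distance. The term $\Omega$ contributes at least

$$\omega'(\|x\|)\frac{\|x\|-1}{\|x\|+1}\ge0.$$

If $\|x-e\|\le4$, one $H_j$ contributes at least $1$, since $\psi=1$ at all earlier distances. Otherwise $\|x\|>3$, and $\Omega$ contributes at least $\frac12$. This proves (13).

**Step 2: the oracle.** Let $p\in[\rho,1]$. At each call draw independent variables

$$\xi\sim{\rm Ber}(p),\qquad\chi_a\sim{\rm Ber}(\rho/p),\qquad\zeta_1,\zeta_2,\zeta_3\sim{\rm Unif}[-5,5],\qquad\zeta_a'\sim{\rm Unif}[-10,10].$$

Call the query *active* if $\xi=1$. For a given $j$, let $e_{j,a}$ be the $a$-th basis vector of block $x_j$. Let $w_1=\nabla[\psi(\delta_{j-1})]$, and let $w_2=x_j\mathbf 1\{\|x_j\|\le6\}$, placed in block $x_j$. Define

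$$\Gamma_j(z)=\nabla\Big(\Omega+\sum_{i<j}H_i\Big)+\frac\xi p\Big(\nabla H_j+\zeta_1w_1+\zeta_2w_2+\zeta_3e_{j,a_j}+\sum_{a\ne a_j}\chi_a\zeta'_ae_{j,a}\Big).$$

The oracle returns $\Gamma_{J(z)}(z)$, where $J(z)=\max\{j\le T:\delta_{j-1}<\frac12\}$. Since $\nabla H_j(z)=0$ for $j>J(z)$, the response equals $\nabla F+N+Z$ with

$$N=\Big(\frac\xi p-1\Big)\nabla H_J+\frac\xi p(\zeta_1w_1+\zeta_2w_2+\zeta_3e_{J,a_J}),\qquad Z=\frac\xi p\sum_{a\ne a_J}\chi_a\zeta_a'e_{J,a}.$$

We have $\mathbb EN=0$ and $3(\mathbb E\|N\|^\alpha)^{1/\alpha}\le C_1p^{1/\alpha-1}$ for an absolute constant $C_1\ge1$. At any query, fewer than $D$ coordinates of $Z$ can be nonzero, each with probability $\rho$.

**Step 3: a simulation in stages.** Consider an algorithm making $K$ calls, and regard its output as a final, unanswered query. We simulate the oracle with a stage counter that starts at $1$.

In stage $j\le T$ we answer $z$ with $\Gamma_{J_j(z)}(z)$, where $J_j(z)=\max\{i\le j:\delta_{i-1}<\frac12\}$. The stage ends after its first active query with $r_j<\frac12$. After stage $T$ ends, we use the true oracle.

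Call a query in stage $j\le T$ *lucky* if $\delta_i<\frac12$ for some $i\ge j$. If no query is lucky, the simulated and true runs coincide.

A response in stage $j$ depends on $b_j$ only if it ends that stage, and it never depends on later indices. So whenever a query is made in stage $j$, the indices $b_j,\dots,b_T$ are uniform given the past. A point is at distance less than $\frac12$ from at most one basis vector. Therefore

$$\Pr[\text{some query is lucky}]\le(K+1)T/M.\tag{14}$$

**Step 4: each stage needs many active queries.** Let $R=8p/\rho$ and $k=\lfloor\log D/\log R\rfloor$. Call a stage *short* if it ends within its first $k$ active queries.

Condition on the algorithm's random seed, on the past at the start of stage $j$, and on $(a_i,b_i)_{i<j}$. Then $a_j$ is uniform. If a query in this stage is inactive, or has $J_j(z)<j$, the law of its response does not depend on $a_j$.

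Now consider an active query with $J_j(z)=j$ that does not end the stage. Here $r_j\ge\frac12$, so

$$\nabla H_j=-\varphi(r_j)w_1-\psi(\delta_{j-1})\frac{\varphi'(r_j)}{r_j}(w_2-e_{j,a_j}).$$

This also holds when $\|x_j\|>6$, since then $\varphi'(r_j)=0$. The coefficients of $w_1$, $w_2$ and $e_{j,a_j}$ in this expression lie in $[-5,5]$.

Define a reference law for the coefficients in the bracket multiplying $\xi/p$ in $\Gamma_j$. Under it, all coefficients are independent. Those of $w_1,w_2$ are uniform on $[-10,10]$. That of each $e_{j,a}$ is uniform on $[-10,10]$ with probability $\rho/p$, and zero otherwise. The resulting law of the response does not depend on $a_j$. As a measure, the true law is at most $2\cdot2\cdot(2p/\rho)=R$ times the reference law.

Let $\Pr_0$ describe the process that stays in stage $j$ and answers all active queries with $J_j(z)=j$ from the reference law. Multiplying the bounds over successive queries gives

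$$\Pr[\text{stage }j\text{ ends at its }i\text{-th active query}\mid a_j=a]\le R^{i-1}\Pr\nolimits_0\big[\text{that query occurs and has }\|x_j-e_a\|<\tfrac12\big].$$

The events on the right are disjoint for different $a$. Hence the stage is short with probability at most

$$\frac1D\sum_{i=1}^kR^{i-1}\le\frac{R^k}{(R-1)D}\le\frac17.$$

**Step 5: counting.** Take $K=\lfloor T(k+1)/(20p)\rfloor$ and $M=10T(K+1)$. If all stages end, then either at least $T/2$ stages are short, or at least $T(k+1)/2$ queries are active. By Markov's inequality, these events have probabilities at most $2/7$ and $1/10$.

By (14), with probability at least $1-\frac27-\frac1{10}-\frac1{10}>\frac12$, no query is lucky and the output is made in a stage $j\le T$. The output then has $\delta_T\ge\frac12$. By (13), the true run satisfies $\mathbb E\|\nabla F(\hat z)\|>\frac14$. The same inequality holds for some fixed choice of the indices.

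**Step 6: scaling, and proof of (a).** Set

$$f(z)=\frac{16\ell\varepsilon^2}LF\Big(\frac{Lz}{4\ell\varepsilon}\Big),\qquad T=\Big\lfloor\frac{L\Delta}{160\ell\varepsilon^2}\Big\rfloor,\qquad p=\Big(\frac{4C_1\varepsilon}\sigma\Big)^{\frac\alpha{\alpha-1}}.$$

Evaluate the oracle at the rescaled point and multiply its response by $4\varepsilon$. For small $c$ we have $T\ge1$ and $p\le1$. The condition $\varepsilon\ge2\varepsilon_*$ gives $p\ge\rho$.

Identify $z$ with the diagonal of a square matrix of size $T(D+M)$, and start at $X_0=0$. All three assumptions hold with $q=2$, and $K$ calls leave $\mathbb E\|\nabla f(\hat X)\|_F>\varepsilon$. Thus

$$\mathsf N_2(\varepsilon)\ge\frac{T(k+1)}{20p}.$$

Finally, $k+1\ge\frac12(1+\log D/\log R)$, and

$$\log R=\log8+\frac\alpha{\alpha-1}\log\frac{4C_1\varepsilon}{\varepsilon_*}=\mathcal O_\alpha\big(\log(\varepsilon/\varepsilon_*)\big).$$

This proves (a).

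**Proof of (b).** Use the construction with one-dimensional blocks $x_j$. Then $Z=0$ and we may take $k=0$, so neither Step 4 nor the condition $p\ge\rho$ is needed. View $z$ as a matrix with one row, on which all Schatten norms agree.

At each query, $N$ lies in a subspace of dimension at most four determined by the query. Let $\Pi$ project onto it, and take $\Lambda_1=1$ and $\Lambda_2=\frac13\Pi+\theta\Pi^\perp$ with $\theta>0$ small. Then $\|\Lambda_2\|_\nu\le\|\Lambda_2\|_F\le1$ and $\|N\|_\Lambda\le3\|N\|$. So Assumption 3.2 holds after scaling, and $\mathsf N_q(\varepsilon)\ge T/(20p)$.

**Proof of (c).** Let $m=n=1$, $X_0=0$ and $a=\min\{\varepsilon_*/2,\sqrt{2L\Delta}\}$. Consider $f_\pm(x)=\frac L2x^2\pm ax$. With $\xi\sim{\rm Ber}(\rho)$, take $N=\pm a(\xi/\rho-1)$ and $Z=\mp a\xi/\rho$.

All assumptions hold, since $(\mathbb E|N|^\alpha)^{1/\alpha}\le2a\rho^{1/\alpha-1}\le\sigma$. Both oracles always return $Lx$, while $|f'_+(x)|+|f'_-(x)|\ge2a>2\varepsilon$ for every $x$. No algorithm succeeds on both. ∎

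### B.4 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Take $Z=t(1+\|\nabla f(X)\|_F)uv^\top$, with $u,v$ independent and uniform on the unit sphere. After rescaling, the $i$-th response is within Frobenius distance $1/t$ of $u_iv_i^\top$, whatever the queries are.

Let $K=\lfloor d^2/2\rfloor$, and let $\delta$ be the distance from $E_{11}$ to the span of $u_1v_1^\top,\dots,u_Kv_K^\top$. These matrices are almost surely linearly independent, because a fixed proper subspace contains $uv^\top$ with probability zero. The law of their span is invariant under permutations of rows and of columns. Hence

$$\mathbb E\delta\ge\mathbb E\delta^2=1-K/d^2\ge\tfrac12.$$

Let $\delta_t$ be the infimum of the same distance over all perturbations of the spanning matrices of size at most $1/t$. Every span method has $\|\nabla f(\hat X)\|_F\ge\delta_t$. By linear independence, $\delta_t\uparrow\delta$ almost surely as $t\to\infty$. So $\mathbb E\delta_t>\frac13$ for large $t$. ∎

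*Proof of Proposition 4.2.* Index coordinates by $0,\dots,D$. Let $p=\rho\sqrt D$ and $b=\sigma p^{-1/\alpha}/2$, and take

$$N=b(\xi-p)E_{00},\qquad Z=b\sum_{j=1}^D\chi_jE_{jj},\qquad\xi\sim{\rm Ber}(p),\quad\chi_j\sim{\rm Ber}(\rho).$$

Both assumptions hold. If $\rho D\le1$, the events $\{\chi_j=1\}$ can be chosen disjoint, so that $\operatorname{rank}Z\le1$.

The iterates stay diagonal, and $\mathcal C_\tau$ clips each diagonal entry. For $0<\pi\le\frac14$, the continuous nondecreasing function

$$\mu_\pi(y)=(1-\pi)\mathcal C_\tau(y)+\pi\mathcal C_\tau(y+b)$$

has the unique zero $y_\pi=-\pi\min\{b,\tau/(1-\pi)\}$.

Each entry $X_{jj}$ with $j\ge1$ follows a stochastic approximation recursion with bounded updates and mean field $\mu_\rho$. The shifted entry $X_{00}-pb$ does so with $\mu_p$. For either recursion,

$$\mathbb E\big[(y_{k+1}-y_\pi)^2\mid\text{past}\big]\le(y_k-y_\pi)^2-2\eta_k(y_k-y_\pi)\mu_\pi(y_k)+\eta_k^2\tau^2.$$

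By the Robbins–Siegmund theorem [23], almost surely $(y_k-y_\pi)^2$ converges and $\sum_k\eta_k(y_k-y_\pi)\mu_\pi(y_k)<\infty$. Since $\sum\eta_k=\infty$, this forces $y_k\to y_\pi$.

If $\tau\le b/2$, the limit of $X_{00}$ is $pb+y_p\ge pb/3$. If $\tau>b/2$, the other $D$ diagonal entries have limiting Euclidean norm at least $\sqrt D\rho b/2=pb/2$. In both cases the limiting gradient norm is at least

$$\frac{pb}3=\frac16\sigma p^{1-1/\alpha}=\frac16D^{\frac{\alpha-1}{2\alpha}}\varepsilon_*.\qquad∎$$
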